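\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\vect}[1]{{\boldsymbol{#1}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Balanced Conformal Hyperrectangles in High Dimensions:\\ Sharp Sample Size Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction hyperrectangle is balanced when its $p$ marginal intervals have the same coverage. We determine how many i.i.d.\ calibration observations it takes to compete with the ideal balanced hyperrectangle when the non-conformity scores have continuous but otherwise unknown marginal distributions. Fix an overall miscoverage rate $\alpha\le 1/2$, and let $\eta$ be the marginal miscoverage rate of the ideal region. If the scores have a Gaussian copula, a rank-based conformal method needs only a constant multiple of $\eta^{-1}\log(1/\eta)$ observations, for any number of targets and any correlation matrix. As $\eta\to0$ and $n\eta\to\infty$, the worst-case threshold is exactly $n=(2/e)\,\eta^{-1}\log(1/\eta)$. Above it, the method gives each side a fixed fraction of the ideal marginal miscoverage with probability tending to one. Below it, no valid calibration rule can. We find the best possible fraction explicitly and show that the rank method attains it. For arbitrary dependence, and a benchmark whose overall coverage is any fixed number above $1-\alpha$, the threshold is $\eta^{-1}\log(1+p\eta)$ instead, and the same method is again minimax. The main tool is a finite-sample Gaussian comparison inequality for order statistics in which $p$ does not appear.
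\end{abstract}

\section{Introduction}

We study how much data is needed to calibrate a prediction hyperrectangle for a $p$-dimensional response when $p$ may be far larger than the sample size. A regression model has been fitted on a separate training set, and calibration pairs $(\vect Y_1,\vect X_1),\ldots,(\vect Y_n,\vect X_n)$ are available. From them we wish to build intervals $\hat C_1,\ldots,\hat C_p$ for which a new pair satisfies
\begin{equation}\label{eq:coverage}
\PP\big(Y_{n+1,j}\in\hat C_j(\vect X_{n+1})\text{ for all }j\big)\ge 1-\alpha .
\end{equation}
Conformal prediction \citep{vovk2005} offers many ways to achieve \eqref{eq:coverage}. \citet{sampson2024}, following \citet{beran1988}, argue that the region should also be \emph{balanced}, meaning that its $p$ intervals miss equally often. They prove asymptotic balance for fixed $p$ when the conditional error distributions agree up to scale, which is their ICED assumption, and they ask whether weaker assumptions would do. Their rescaling approach has since been refined \citep{fan2025}, but rescaling need not equalize tails of different shapes.

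Replacing the scores by their ranks removes the need for ICED. This device is familiar from resampling and global envelopes \citep{westfall1993,mandel2008,myllymaki2017}, and it has been brought to conformal prediction by \citet{messoudi2021}, \citet{timans2025} and \citet{wen2025}. The last of these papers proves convergence to the balanced solution for fixed $p$, without a rate. The drawback of ranks is that they cannot extrapolate. For instance, conformal intervals with a Bonferroni correction are infinite unless $n+1\ge p/\alpha$, which rules out most applications to curves and images. \citet{timans2025} observe in simulations that correlation between the targets lowers the required sample size. We are not aware of a theorem that says by how much, or of a lower bound showing that other methods cannot do better.

We answer both questions. Let $\eta$ be the marginal miscoverage rate that an oracle would use in every dimension to obtain overall coverage $1-\alpha$. It lies between $\alpha/p$ and $\alpha$, and $\alpha/\eta$ can be read as the effective number of targets. Roughly, a rule has efficiency $\beta$ if it is valid and nearly all of its intervals have miscoverage at least $\beta\eta$, so that they are not much more conservative than the oracle's. For i.i.d.\ scores with unknown continuous marginals, $\alpha\le1/2$, $\eta\to0$ and $n\eta\to\infty$, we compute the minimax efficiency exactly. Over Gaussian copulas of all dimensions it becomes positive at
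\[
n=\frac{2}{e}\cdot\frac{\log(1/\eta)}{\eta},
\]
so the actual number of targets plays no role. Over all copulas in dimension $p$, with the oracle run at any fixed higher coverage level, it becomes positive at $n=\eta^{-1}\log(1+p\eta)$. One rank method, which knows neither $\eta$ nor the class, is minimax in both problems. The lower bounds apply to every calibration rule, including rules that are told the copula.

The closest theoretical results approximate all $p$ marginal distributions at once. A union bound gives a sample size of order $\eta^{-1}\log p$, and our upper bound for arbitrary dependence is a simple refinement of that argument. More general bounds involve a Vapnik--Chervonenkis dimension \citep{li2001} or, for Gaussian data, Talagrand's $\gamma_1$ functional \citep{bartl2025}. When the targets are all linear functions of an $\ell$-dimensional vector, the question is close to asking whether a point lies in a random convex hull, for which \citet{hayakawa2023} give a bound of order $\ell/\eta$. None of these complexity measures is bounded in terms of $\eta$ alone. Our Gaussian argument avoids uniform approximation. It applies the comparison theorem of \citet{gordon1985} so that the calibration error and the new observation merge into one Gaussian vector. Gordon's theorem was used in a related way for the perceptron by \citet{stojnic2013} and for projection pursuit by \citet{montanari2022}.

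Section~\ref{sec:method} describes the rank method, and Section~\ref{sec:validity} records its finite-sample properties. The main results are in Section~\ref{sec:balance}, and Section~\ref{sec:numbers} evaluates them. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Rank Hyperrectangles}\label{sec:method}

We condition on the training set throughout. It supplies a non-conformity score $s_j(\vect x,y)$ for each dimension, such as the absolute residual $|y-\hat f_j(\vect x)|$ or the quantile regression score $\max\{\hat q_{j,\mathrm{low}}(\vect x)-y,\ y-\hat q_{j,\mathrm{high}}(\vect x)\}$. Write $V_{i,j}=s_j(\vect X_i,Y_{i,j})$ and $\vect V_i=(V_{i,1},\ldots,V_{i,p})$. We view the scores as a matrix with one row per observation and one column per target.

A \emph{calibration rule} is any map, possibly randomized, from $\vect V_1,\ldots,\vect V_n$ to thresholds $T_1,\ldots,T_p\in[-\infty,\infty]$. It gives the intervals $\hat C_j(\vect x)=\{y:s_j(\vect x,y)\le T_j\}$. We say that it \emph{misses} when $V_{n+1,j}>T_j$ for some $j$.

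The rule that we analyze uses the same order statistic in every column. To choose it, we give each observation a depth, which is the number of observations that exceed it in its most extreme column. Algorithm~\ref{alg:rank} gives the details.

\begin{algorithm}[ht]
\caption{Rank Hyperrectangle}\label{alg:rank}
\textbf{Input:} level $\alpha\in(0,1/2]$, scores $\vect V_1,\ldots,\vect V_n$ with $r=\lfloor\alpha(n+1)\rfloor\ge1$, test point $\vect x$\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\State For each $i\le n$, compute the depth $D_i=\min_j\#\{l\le n:V_{l,j}>V_{i,j}\}$
\State Let $\hat k$ be the $r$-th smallest of $D_1,\ldots,D_n$
\State For each $j$, let $T_j$ be the $\hat k$-th largest of $V_{1,j},\ldots,V_{n,j}$, with $T_j=\infty$ if $\hat k=0$
\end{algorithmic}
\textbf{Output:} $\hat{\vect C}(\vect x)=\prod_{j=1}^p\{y:s_j(\vect x,y)\le T_j\}$
\end{algorithm}

\subsection{Remarks}

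We do not claim the algorithm as new. It is the max-rank rule of \citet{timans2025}, widened by one order statistic. It has no tuning parameter and does not split the calibration set. Signed residuals can be handled by giving each response an upper and a lower score, in which case $p$ counts the faces of the hyperrectangle.

\section{Validity of Rank Hyperrectangles}\label{sec:validity}

\begin{theorem}\label{thm:valid}
Suppose that $\vect V_1,\ldots,\vect V_{n+1}$ are exchangeable and that, almost surely, no column contains a tie. Then Algorithm~\ref{alg:rank} satisfies \eqref{eq:coverage}, and for all $j$ and $j'$,
\[
\big|\PP(V_{n+1,j}>T_j)-\PP(V_{n+1,j'}>T_{j'})\big|\le\frac1{n+1}.
\]
\end{theorem}

This follows from a short counting argument, given in the Appendix. It says nothing about the size of the region, since $\RR^p$ is also valid and balanced. Size is the subject of the next section.

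\section{Balance in High Dimensions}\label{sec:balance}

Fix $\alpha\in(0,1/2]$. Also fix either $g(x)=x$ or $g(x)=|x|$, and put $Q(x)=\PP(g(Z)>x)$ for a standard normal $Z$. All results hold for both choices. We use two assumptions.

\medskip\noindent
\textbf{Assumption CM}: The score vectors are i.i.d.\ with a law $P$ whose marginal distribution functions $F_1,\ldots,F_p$ are continuous. We write $U_j=1-F_j(V_j)$ and call the law of $(U_1,\ldots,U_p)$ the copula.

\smallskip\noindent
\textbf{Assumption GC}: Assumption CM holds, and the copula is the law of $\big(Q(g(Z_j))\big)_{j\le p}$ for a centered normal vector $\vect Z$ with unit variances and an arbitrary, possibly singular, correlation matrix.

\medskip
The abbreviations stand for continuous marginals and Gaussian copula. Under GC, each score is an unknown increasing function of $g(Z_j)$, and the function may change with $j$. Thus neither assumption relates the $p$ marginal distributions to one another.

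The ideal balanced hyperrectangle cuts the same tail probability from each score. The largest choice that keeps the overall coverage at $1-\alpha$ is
\[
\eta_\alpha(P)=\max\Big\{u:\PP\big(\min_jU_j\le u\big)\le\alpha\Big\}\in[\alpha/p,\alpha].
\]
We compare it with the realized marginal miscoverage $\hat\eta_j=1-F_j(T_j)$ of a rule. All limits below are taken along sequences $(n,\eta)$ with $0<\eta\le\alpha$ and $n\eta\to\infty$. The classes of laws and the rules may change along the sequence.

\begin{definition}[Attainable Efficiency]\label{def:eff}
A sequence of calibration rules attains efficiency $\beta>0$ over classes $\mathcal P$ if
\[
\limsup\ \sup_{P\in\mathcal P}\PP(\text{the rule misses})\le\alpha
\qquad\text{and}\qquad
\inf_{P\in\mathcal P}\ \frac1p\sum_{j=1}^p\PP(\hat\eta_j\ge\beta\eta)\to1 .
\]
\end{definition}

The second condition is about probabilities because $\EE\hat\eta_j$ can be inflated by occasionally reporting an empty interval. It translates directly into length. Let $\eta\to0$ and suppose that $\hat\eta_j\ge\beta\eta$. For normal errors, side $j$ is then at most $1+o(1)$ times as long as the interval with miscoverage $\eta$. For Pareto tails of index $\nu$, the factor is $\beta^{-1/\nu}+o(1)$.

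To state the main result, define for $0<\kappa<\infty$ and $\beta\ge0$
\begin{equation}\label{eq:Psi}
\Psi_\kappa(\beta)=\max_{y\in\RR}\Big\{y-\frac\kappa4\int_\beta^\infty(y-\log u)_+^2\,du\Big\}.
\end{equation}
The expression in braces is concave in $y$, and its maximizer satisfies
\begin{equation}\label{eq:foc}
\frac\kappa2\int_\beta^\infty(y-\log u)_+\,du=1 .
\end{equation}
In particular $e^y>\beta$. The function $\Psi_\kappa$ is continuous and strictly increasing, with $\Psi_\kappa(0)=\log(2/\kappa)-1$ and $\Psi_\kappa(1)>0$. For $\kappa>2/e$, let $b(\kappa)\in(0,1)$ be its unique zero. Put $b(\kappa)=0$ for $0\le\kappa\le2/e$, and $b(\infty)=1$.

\begin{theorem}\label{thm:gauss}
Let $\mathcal G(\eta)$ consist of all laws, in all finite dimensions, that satisfy Assumption GC and have $\eta_\alpha(P)\ge\eta$. Suppose that $n\eta\to\infty$ and
\[
\frac{n\eta}{\log(1/\eta)}\to\kappa\in[0,\infty].
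\]
\begin{enumerate}
\item[(a)] If $0<\beta<b(\kappa)$, then Algorithm~\ref{alg:rank} attains efficiency $\beta$ over $\mathcal G(\eta)$. In fact $\min_j\PP(\hat\eta_j\ge\beta\eta)\to1$ uniformly over the class.
\item[(b)] If $\kappa<\infty$ and $\beta>b(\kappa)$, then no sequence of rules attains efficiency $\beta$ over $\mathcal G(\eta)$. This remains true over a subclass in which the copula is a known block-equicorrelated one and only the marginals vary.
\end{enumerate}
\end{theorem}

The case $\kappa=\infty$ does not require $\eta\to0$. Together with Theorem~\ref{thm:valid}, it gives balance and nearly tight overall coverage at a sample size that is free of $p$.

\begin{corollary}\label{cor:size}
For $\beta,\delta\in(0,1)$ there is a constant $C=C(\alpha,\beta,\delta)$ with the following property. Let Assumption GC hold in any dimension, let $\eta=\eta_\alpha(P)$, and let $n\ge C\eta^{-1}\log(1/\eta)$. Then Algorithm~\ref{alg:rank} satisfies
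\[
\min_j\PP(\hat\eta_j\ge\beta\eta)\ge1-\delta
\qquad\text{and}\qquad
(1-\delta)\beta\alpha\le\PP(\text{the rule misses})\le\alpha .
\]
\end{corollary}

Without an assumption on the dependence, $p$ returns through a logarithm. Let $I(\beta)=1-\beta+\beta\log\beta$, which decreases from $1$ to $0$ on $[0,1]$. For $1<\kappa\le\infty$, let $a(\kappa)\in(0,1]$ solve $I(a)=1/\kappa$. Put $a(\kappa)=0$ for $0\le\kappa\le1$. Since $\eta_\alpha(P)$ can now jump as a function of $\alpha$, we run the oracle at a slightly stricter level.

\begin{theorem}\label{thm:general}
Fix $\alpha_0\in(0,\alpha)$. Let $\mathcal A(p,\eta)$ consist of all laws on $\RR^p$ that satisfy Assumption CM and have $\eta_{\alpha_0}(P)\ge\eta$. Suppose that $\eta\to0$, $n\eta\to\infty$ and
\[
\frac{n\eta}{\log(1+p\eta)}\to\kappa\in[0,\infty].
\]
\begin{enumerate}
\item[(a)] If $0<\beta<a(\kappa)$, then Algorithm~\ref{alg:rank} attains efficiency $\beta$ over $\mathcal A(p,\eta)$. In fact $\min_j\PP(\hat\eta_j\ge\beta\eta)\to1$ uniformly over the class.
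\item[(b)] If $\kappa<\infty$ and $\beta>a(\kappa)$, then no sequence of rules attains efficiency $\beta$ over $\mathcal A(p,\eta)$. This remains true over a subclass in which the copula is a known exchangeable one and only the marginals vary.
\end{enumerate}
\end{theorem}

The reason that $p$ disappears under Assumption GC is the next inequality, which holds in finite samples. Its left side involves $p$ dependent sample quantiles. Its right side involves only the oracle statistic $S$ and a single univariate sample.

\begin{proposition}\label{prop:compare}
Let Assumption GC hold, and put $S=\max_jg(Z_j)$. Let $1\le m\le N$. Given $\vect V_1,\ldots,\vect V_N$, let $\Gamma$ be the conditional probability that a new score vector is at most the $m$-th largest score in every column. Let $\xi_{(1)}\ge\cdots\ge\xi_{(N)}$ be the ordered values of $g$ at $N$ independent standard normal variables that are independent of $S$. Then, for all weights $w_m,\ldots,w_N\ge0$ with sum one,
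\[
\EE\max\{\Gamma,1/2\}\ \ge\ \PP\bigg(\Big(1+\sum_{i=m}^Nw_i^2\Big)^{1/2}S\le\sum_{i=m}^Nw_i\,\xi_{(i)}\bigg).
\]
\end{proposition}

Here is an informal reading. Among very many columns, some will have sample quantiles that are far too small. They cause a miss only if the new score is large in the same column. By rotation invariance, these two deviations draw on one Euclidean budget $t$, where $Q(t)=\eta$. Moving the calibration scores by a distance $d$ leaves $(t^2-d^2)^{1/2}\approx t-d^2/(2t)$ for the new score. Formula \eqref{eq:Psi} weighs this loss against a drop of $y/t$ in the threshold. The proof of Theorem~\ref{thm:gauss}(b) constructs a copula for which this trade-off is asymptotically attained.

\section{Numerical Comparison}\label{sec:numbers}

Substituting $z=y-\log\beta$ in \eqref{eq:Psi} and \eqref{eq:foc} gives the Gaussian efficiency curve in parametric form:
\[
b=\exp\Big\{1-z-\frac{z^2}{2(e^z-1-z)}\Big\},\qquad \kappa=\frac{2}{b\,(e^z-1-z)},\qquad 0<z<\infty .
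\]
Table~\ref{tab:curves} evaluates both curves. The entries are limits computed from the formulas, and are not simulation results. The two rows are similar, so the main effect of the Gaussian copula is to replace $\log(1+p\eta)$ by $\log(1/\eta)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Dependence & Unit of $n$ & $\beta\downarrow0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\
\hline
Gaussian copula, any $p$ & $\eta^{-1}\log(1/\eta)$ & $2/e$ & 2.1 & 5.6 & 26 & 171\\
Arbitrary & $\eta^{-1}\log(1+p\eta)$ & 1 & 2.5 & 6.5 & 29 & 193\\
\hline
\end{tabular}
\caption{Asymptotic Sample Size Threshold for Efficiency $\beta$}
\label{tab:curves}
\end{table}

For an example, let $\vect Z$ be a smooth stationary Gaussian process on $[0,\ell]$, $\ell\ge1$, observed on any grid of $p$ points. Suppose that the process and its derivative have unit variance. Rice's formula gives $\PP(S>x)\le(1+\ell/\pi)e^{-x^2/2}$ for $x\ge0$, so $\eta_\alpha(P)$ is at least a constant multiple of $(\alpha/\ell)\log^{-1/2}(\ell/\alpha)$. By Corollary~\ref{cor:size}, a sample of order $(\ell/\alpha)\log^{3/2}(\ell/\alpha)$ suffices, however fine the grid and however the marginal distributions vary along it. The Bonferroni requirement $n+1\ge p/\alpha$ grows without bound as the grid is refined.

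\section{Conclusion}\label{sec:conclusion}

Balanced hyperrectangles can be calibrated without any relation between the marginal error distributions, and our two minimax theorems give the cost of doing so. Up to a logarithm, the sample size is governed by the effective number of targets. The actual number enters through that logarithm in general, and it does not enter at all under a Gaussian copula. In both settings no calibration rule improves on ranks, even in the constant.

Several questions remain. The copula in Theorem~\ref{thm:gauss}(b) has a very large dimension, and we do not know the sharp threshold for Gaussian copulas when $p$ is capped at a moderate value. Our guarantees hold for each side, and hence for all but a vanishing fraction of the sides, but we make no claim about all sides simultaneously. They are also marginal over the covariates. Finally, it would be useful to know which other families of copulas admit a bound that is free of $p$.

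\begin{thebibliography}{99}
\small
\bibitem[Bartl and Mendelson(2025)]{bartl2025} D.~Bartl and S.~Mendelson. Empirical approximation of the Gaussian distribution in $\RR^d$. \emph{Advances in Mathematics}, 460, 2025.
\bibitem[Beran(1988)]{beran1988} R.~Beran. Balanced simultaneous confidence sets. \emph{Journal of the American Statistical Association}, 83:679--686, 1988.
\bibitem[Borell(1975)]{borell1975} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30:207--216, 1975.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chernozhukov et~al.(2015)]{cck2015} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields}, 162:47--70, 2015.
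\bibitem[Correa et~al.(2019)]{correa2019} J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior. Prophet inequalities for i.i.d.\ random variables from an unknown distribution. In \emph{ACM Conference on Economics and Computation}, 2019.
\bibitem[Ehrhard(1983)]{ehrhard1983} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53:281--301, 1983.
\bibitem[Fan and Sesia(2025)]{fan2025} Y.~Fan and M.~Sesia. Interpretable multivariate conformal prediction with fast transductive standardization. arXiv:2512.15383, 2025.
\bibitem[Gordon(1985)]{gordon1985} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics}, 50:265--289, 1985.
\bibitem[Hayakawa et~al.(2023)]{hayakawa2023} S.~Hayakawa, T.~Lyons, and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probability Theory and Related Fields}, 185:705--746, 2023.
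\bibitem[Li et~al.(2001)]{li2001} Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62:516--527, 2001.
\bibitem[Mandel and Betensky(2008)]{mandel2008} M.~Mandel and R.~A. Betensky. Simultaneous confidence intervals based on the percentile bootstrap approach. \emph{Computational Statistics \& Data Analysis}, 52:2158--2165, 2008.
\bibitem[Messoudi et~al.(2021)]{messoudi2021} S.~Messoudi, S.~Destercke, and S.~Rousseau. Copula-based conformal prediction for multi-target regression. arXiv:2101.12002, 2021.
\bibitem[Montanari and Zhou(2022)]{montanari2022} A.~Montanari and K.~Zhou. High-dimensional projection pursuit: Outer bounds and applications to interpolation in neural networks. In \emph{Conference on Learning Theory}, 2022.
\bibitem[Moran et~al.(1985)]{moran1985} S.~Moran, M.~Snir, and U.~Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32:938--949, 1985.
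\bibitem[Myllym\"aki et~al.(2017)]{myllymaki2017} M.~Myllym\"aki, T.~Mrkvi\v{c}ka, P.~Grabarnik, H.~Seijo, and U.~Hahn. Global envelope tests for spatial processes. \emph{Journal of the Royal Statistical Society, Series B}, 79:381--404, 2017.
\bibitem[Ramsey(1930)]{ramsey1930} F.~P. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30:264--286, 1930.
\bibitem[Sampson and Chan(2024)]{sampson2024} M.~Sampson and K.-S. Chan. Conformal multi-target hyperrectangles. arXiv:2406.04498, 2024.
\bibitem[Stojnic(2013)]{stojnic2013} M.~Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.
\bibitem[Timans et~al.(2025)]{timans2025} A.~Timans, C.-N. Straehle, K.~Sakmann, C.~A. Naesseth, and E.~Nalisnick. Max-rank: Efficient multiple testing for conformal prediction. In \emph{Artificial Intelligence and Statistics}, 2025.
\bibitem[Vovk et~al.(2005)]{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
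\bibitem[Wen et~al.(2025)]{wen2025} J.~Wen, R.~Ahmad, and P.~Schniter. Minimax multi-target conformal prediction with applications to imaging inverse problems. arXiv:2511.13533, 2025.
\bibitem[Westfall and Young(1993)]{westfall1993} P.~H. Westfall and S.~S. Young. \emph{Resampling-Based Multiple Testing}. Wiley, 1993.
\end{thebibliography}

\section{Appendix}

We begin with three published results.

\begin{lemma}[\citealp{gordon1985}]\label{lem:gordon}
Let $(A_{ab})$ and $(B_{ab})$ be finite centered Gaussian arrays. Suppose that $\EE A_{ab}A_{a'b'}\le\EE B_{ab}B_{a'b'}$ for all indices, with equality when $a=a'$. Then, for any constants $c_{ab}$, the variable $\min_a\max_b(B_{ab}+c_{ab})$ is stochastically at least as large as $\min_a\max_b(A_{ab}+c_{ab})$.
\end{lemma}

\begin{lemma}[\citealp{ehrhard1983,borell1975}]\label{lem:ehrhard}
Let $\vect\xi$ be a standard normal vector, let $f$ be a real function, and put $H(x)=\PP(f(\vect\xi)\le x)$.
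\begin{enumerate}
\item[(i)] If $f$ is convex, then $\Phi^{-1}\circ H$ is concave on $\{0<H<1\}$.
\item[(ii)] If $f$ is $1$-Lipschitz and $H(x)\ge\Phi(z)$, then $H(x+u)\ge\Phi(z+u)$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Efron--Stein; \citealp{boucheron2013}, Theorem 3.1]\label{lem:es}
Let $W$ be a bounded function of $l$ independent variables, and let $W^{(i)}$ be any bounded function of all of them except the $i$-th. Then $\operatorname{Var}W\le\sum_{i=1}^l\EE(W-W^{(i)})^2$.
\end{lemma}

We write $K=n\eta$ and $U_{i,j}=1-F_j(V_{i,j})$, and $U_{(k),j}$ is the $k$-th smallest of $U_{1,j},\ldots,U_{n,j}$. Two elementary facts are used repeatedly. First, by Chernoff's bounds, for each $\varepsilon\in(0,1)$ there is $c>0$ such that the order statistics of $N$ independent uniform variables satisfy
\begin{equation}\label{eq:order}
\PP\big(|NU_{(i)}/i-1|\le\varepsilon\text{ for all }m\le i\le N\big)\ge1-c^{-1}e^{-cm}.
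\end{equation}
Second, define $t\ge0$ by $Q(t)=\eta$. For $x\ge0$ we have $Q(x)\le e^{-x^2/2}$ and $x\le-Q'(x)/Q(x)\le1+x$. Hence $t^2\le2\log(1/\eta)$, and as $\eta\to0$,
\begin{equation}\label{eq:tail}
t^2\sim2\log(1/\eta),\qquad Q^{-1}(u\eta)=t-\frac{\log u+o(1)}{t},
\end{equation}
uniformly for $u$ in compact subsets of $(0,\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
For $i\le n+1$, let $d_{i,j}=\#\{l\le n+1:V_{l,j}>V_{i,j}\}$ and $D_i^+=\min_jd_{i,j}$. Let $D^*$ be the $(r+1)$-th smallest of the $D_i^+$. Let $k_i$ be the value of $\hat k$ when the algorithm is run on all rows except row $i$. That run misses row $i$ in column $j$ exactly when $d_{i,j}<k_i$.

Deleting row $i$ lowers every other depth by $0$ or $1$. The $r$-th smallest of $\{D_l^+:l\ne i\}$ is at most $D^*$, and it equals $D^*$ if $D_i^+<D^*$. Therefore $k_i\le D^*$ always, and $k_i\ge D^*-1$ whenever $D_i^+<D^*$.

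It follows that a missed row has $D_i^+<D^*$, and at most $r$ rows have this property. It also follows that row $i$ is missed in column $j$ if $d_{i,j}<D^*-1$, and only if $d_{i,j}<D^*$. Since $(d_{i,j})_i$ is a permutation of $0,\ldots,n$, each column has $D^*-1$ or $D^*$ misses. Take expectations, divide by $n+1$, and use exchangeability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Only ranks matter, so we may take $V_{i,j}=g(Z_{i,j})$, where the rows $\vect Z_i$ are independent copies of $\vect Z$. We use $\vect Z$ itself for the new observation. If $g(x)=|x|$, append the coordinates $-Z_1,\ldots,-Z_p$ to the vector, and let $R$ be the resulting correlation matrix. Let $\vect G_j=(Z_{1,j},\ldots,Z_{N,j})$, and let $T_j$ be the $m$-th largest of the $g(Z_{i,j})$. For either choice of $g$ we now have $S=\max_jZ_j$ and $\Gamma=H(0)$, where
\[
H(x)=\PP\big(\max_j(Z_j-T_j)\le x\mid\vect Z_1,\ldots,\vect Z_N\big).
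\]

For $\vect x\in\RR^N$, let $\Lambda(\vect x)$ be the sum over $i\ge m$ of $w_i$ times the $i$-th largest of $g(x_1),\ldots,g(x_N)$. Then $\Lambda(\vect G_j)\le T_j$. Sorting is a Euclidean contraction, so $\Lambda$ is Lipschitz with constant $L=(\sum w_i^2)^{1/2}$. Consequently
\begin{equation}\label{eq:minmax}
\Lambda(\vect x)/L=\inf_{\vect y\in\RR^N}\ \sup_{\|\vect v\|=1}\big\{\langle\vect v,\vect x-\vect y\rangle+\Lambda(\vect y)/L\big\}.
\end{equation}

Let $\zeta\sim N(0,1)$, $\vect\xi\sim N(0,I_N)$ and $\vect Z'\sim N(0,R)$ be independent of one another and of everything else. Put
\[
B_{(j,\vect y),\vect v}=\langle\vect v,\vect G_j\rangle+\zeta,\qquad A_{(j,\vect y),\vect v}=\langle\vect v,\vect\xi\rangle+Z'_j .
\]
The covariances of $B$ exceed those of $A$ by $(1-\langle\vect v,\vect v'\rangle)(1-R_{jj'})$. This is nonnegative, and it vanishes when $j=j'$. Fix numbers $z_j$ and apply Lemma~\ref{lem:gordon} with the constants $(\Lambda(\vect y)-z_j)/L-\langle\vect v,\vect y\rangle$, for $\vect v$ and $\vect y$ in finite sets. Let the set of $\vect v$ increase to a dense subset of the sphere, and then let the set of $\vect y$ increase to a dense subset of $\RR^N$. Stochastic order is preserved under almost sure limits, so \eqref{eq:minmax} gives
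\[
\PP\big(\Lambda(\vect G_j)+L\zeta\ge z_j\text{ for all }j\big)\ \ge\ \PP\big(\Lambda(\vect\xi)+LZ'_j\ge z_j\text{ for all }j\big).
\]
Now substitute $z_j=Z_j$ and average. Since $T_j\ge\Lambda(\vect G_j)$, and $\vect Z-L\vect Z'$ has the law of $(1+L^2)^{1/2}\vect Z$, we obtain
\begin{equation}\label{eq:noisy}
\EE H(L\zeta)\ge\PP\big((1+L^2)^{1/2}S\le\Lambda(\vect\xi)\big).
\end{equation}

It remains to remove $\zeta$. Define $z\ge0$ by $\Phi(z)=\max\{H(0),1/2\}$. We claim that $H(-x)+H(x)\le2\Phi(z)$ for all $x\ge0$. This is clear if $H(-x)=0$. Otherwise the numbers $z_\pm=\Phi^{-1}(H(\pm x))$ are finite, and Lemma~\ref{lem:ehrhard}(i) gives $z_-+z_+\le2z$. With $u=(z_+-z_-)/2$,
\[
\Phi(z_-)+\Phi(z_+)\le\Phi(z-u)+\Phi(z+u)\le2\Phi(z),
\]
where the last step uses $z\ge0$. As $\zeta$ is symmetric, the left side of \eqref{eq:noisy} is at most $\EE\max\{\Gamma,1/2\}$.
\end{proof}

Proposition~\ref{prop:compare} controls an average over the calibration sample. The next lemma will turn it into a statement that holds with high probability. For a fixed $\vect v\in\RR^p$, let $\Delta_N(\vect v)=\min_j\#\{i\le N:V_{i,j}>v_j\}$ be its depth among the first $N$ rows.

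\begin{lemma}[Concentration of Depth]\label{lem:depth}
For i.i.d.\ rows, every $\vect v$, and positive integers $N<N'$ and $m'<m$,
\[
\PP\big(\Delta_N(\vect v)\ge m\big)\,\PP\big(\Delta_{N'}(\vect v)<m'\big)\le\frac{N'm}{(N'-N)(m-m')^2}.
\]
\end{lemma}

\begin{proof}
Put $W_l=\min\{\Delta_l(\vect v),m\}$. The increments $W_l-W_{l-1}$ lie in $\{0,1\}$ and sum to at most $m$. So some $l\in(N,N']$ has $\EE(W_l-W_{l-1})\le m/(N'-N)$. Apply Lemma~\ref{lem:es}, with $W^{(i)}$ the truncated depth after deleting row $i$. By symmetry,
\[
\operatorname{Var}W_l\le l\,\EE(W_l-W_{l-1})^2\le\frac{N'm}{N'-N}.
\]
Comparing $W_l$ with an independent copy gives $\operatorname{Var}W_l\ge(m-m')^2\,\PP(W_l\ge m)\,\PP(W_l<m')$. The claim follows because $\Delta_N\le\Delta_l\le\Delta_{N'}$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $K\to\infty$, $0<\beta<\beta'<1$ and $m=\lceil\beta'K\rceil$. Let $\gamma\in(0,\alpha]$ satisfy $n\gamma^2\to\infty$. Suppose that every law in a class satisfies Assumption CM and has a set $A\subset\RR^p$ with
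\[
\PP(\vect V_1\notin A)\le\alpha-\gamma,\qquad\PP(\vect V_1\in A,\ D_1<m)=o(\gamma),
\]
uniformly over the class. Then Algorithm~\ref{alg:rank} has $\min_j\PP(\hat\eta_j\ge\beta\eta)\to1$ uniformly over the class.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, at most $n(\alpha-\gamma/2)$ rows fall outside $A$, with probability tending to one. By Markov's inequality, at most $n\gamma/4$ rows in $A$ have $D_i<m$, also with probability tending to one. On both events and for large $n$, fewer than $r$ rows have $D_i<m$. Then $\hat k\ge m$, and so $\hat\eta_j\ge U_{(m),j}$. Finally, $\PP(U_{(m),j}\ge\beta\eta)$ depends on neither $j$ nor the law, and it tends to one by \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Validity is given by Theorem~\ref{thm:valid}. Fix $\beta<\beta_2<\beta_1<\beta_0<b(\kappa)$. Below, $c$ and $c'$ are positive constants, and neither they nor the error terms depend on the law or its dimension. Since $\kappa>0$ and $K\to\infty$, we have $(1+t)/K\to0$. We also have $n/(1+t)^2\to\infty$, because $n\ge Ke^{t^2/2}$.

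\emph{Step 1: the weights.} If $\kappa<\infty$, let $y$ be the maximizer in \eqref{eq:Psi} at $\beta_0$, and put $w(u)=(\kappa/2)(y-\log u)_+\mathbf 1\{u\ge\beta_0\}$. By \eqref{eq:foc} this is a probability density, and
\begin{equation}\label{eq:dual}
\int w(u)\log u\,du+\frac1\kappa\int w(u)^2\,du=\Psi_\kappa(\beta_0)<0 .
\end{equation}
Choose $\varepsilon\in(0,1/8)$ so small that $\rho=(1+2\varepsilon)/(1-2\varepsilon)$ satisfies $\Psi_\kappa(\beta_0)+\log\rho<0$. If $\kappa=\infty$, let $w$ be the uniform density on $[\beta_0,\beta_3]$ for some $\beta_3\in(\beta_0,1)$, and choose $\varepsilon\in(0,1/8)$ so that $\rho\beta_3<1$.

Put $N_0=\lfloor(1-2\varepsilon)n\rfloor$, $N_1=\lfloor(1-\varepsilon)n\rfloor$, $N_2=n-1$, and $m_k=\lceil\beta_kK\rceil$ for $k=0,1,2$. Let $w_i$ be proportional to $w(i/K)$, with sum one. For large $n$ these weights are supported on $m_0\le i\le N_0$, and
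\[
L^2=\sum_iw_i^2=K^{-1}\Big(\int w^2+o(1)\Big).
\]

\emph{Step 2: average coverage.} We apply Proposition~\ref{prop:compare} with $N_0$ and $m_0$, and write $\Lambda=\sum_iw_i\xi_{(i)}$. By \eqref{eq:order}, outside an event of probability $O(1/K)$ we have $Q(\xi_{(i)})\le\rho(i/K)\eta$ for all $i\ge m_0$. We claim that then, for large $n$,
\begin{equation}\label{eq:margin}
(1+L^2)^{-1/2}\Lambda\ge t+\frac{c}{1+t}.
\end{equation}
If $\kappa<\infty$, then $\eta\to0$. By \eqref{eq:tail},
\[
\Lambda\ge t-\frac{\int w\log u\,du+\log\rho+o(1)}{t},\qquad\frac{L^2t^2}{2}\to\frac1\kappa\int w^2 .
\]
By \eqref{eq:dual}, the left side of \eqref{eq:margin} is therefore at least $t-(\Psi_\kappa(\beta_0)+\log\rho+o(1))/t$, as required. If $\kappa=\infty$, then $\Lambda\ge Q^{-1}(\rho\beta_3\eta)\ge t+2c/(1+t)$ by the upper bound on $-Q'/Q$. In this case $L^2=o((1+t)^{-2})$, and \eqref{eq:margin} follows again.

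The condition $\eta_\alpha(P)\ge\eta$ says that $\PP(S\le t)\ge1-\alpha$. Moreover, $S$ is a $1$-Lipschitz function of a standard normal vector. Proposition~\ref{prop:compare}, inequality \eqref{eq:margin} and Lemma~\ref{lem:ehrhard}(ii) thus give
\begin{equation}\label{eq:average}
\EE\max\{\Gamma,1/2\}\ge1-\alpha+2\gamma-O(1/K),\qquad\gamma=\frac{c'}{1+t},
\end{equation}
where we may take $c'\le\alpha$. Note that $1/K=o(\gamma)$ and $n\gamma^2\to\infty$.

\emph{Step 3: a fixed set that is nearly always covered.} Let
\[
A=\big\{\vect v:\PP(\Delta_{N_1}(\vect v)\ge m_1)\ge1/2\big\}.
\]
Two applications of Lemma~\ref{lem:depth} show that, uniformly in $\vect v$,
\begin{align*}
\PP(\Delta_{N_0}(\vect v)\ge m_0)&=O(1/K)\quad\text{for }\vect v\notin A,\\
\PP(\Delta_{N_2}(\vect v)<m_2)&=O(1/K)\quad\text{for }\vect v\in A .
\end{align*}
Now $\Gamma$ is the conditional probability that a new vector has $\Delta_{N_0}\ge m_0$. The first bound therefore gives $\EE\max\{\Gamma,1/2\}\le\max\{P(A),1/2\}+O(1/K)$. Compare this with \eqref{eq:average}. Since $1-\alpha\ge1/2$, it follows that $P(A)\ge1-\alpha+\gamma$ for large $n$. The second bound gives $\PP(\vect V_1\in A,\ D_1<m_2)=o(\gamma)$. Lemma~\ref{lem:count} completes the proof.
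\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
If no constant gave the first inequality, there would be a sequence of counterexamples with $n\eta/\log(1/\eta)\to\infty$. This would contradict Theorem~\ref{thm:gauss}(a). The upper bound on the miss probability is Theorem~\ref{thm:valid}.

The column in which $U_{n+1,j}$ is smallest is independent of the calibration data. The first inequality therefore gives
\[
\PP(\text{the rule misses})\ge(1-\delta)\,\PP\big(\min_jU_j<\beta\eta\big).
\]
To bound the last probability we use an argument of \citet{cck2015}. Write $S=\max_jZ_j$ as in the proof of Proposition~\ref{prop:compare}, and delete duplicate coordinates. Each $Z_l-R_{lj}Z_j$ is independent of $Z_j$, so $S$ has density
\[
\phi(x)\sum_j\PP\big(Z_l-R_{lj}Z_j\le(1-R_{lj})x\text{ for all }l\big).
\]
The sum is nondecreasing in $x$. Hence $\PP(S>x)/Q(x)$ is nondecreasing for $x\ge0$. At $x=t$ it equals $\alpha/\eta$, and taking $x=Q^{-1}(\beta\eta)$ gives $\PP(\min_jU_j<\beta\eta)\ge\beta\alpha$.
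\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Fix $\beta<\beta'<a(\kappa)$ and $m=\lceil\beta'K\rceil$. We use Lemma~\ref{lem:count} with $\gamma=\alpha-\alpha_0$ and with $A$ the set on which $\min_jU_j>\eta$. Markov's inequality for $(\beta')^{\mathrm{Bin}}$ gives
\[
\PP(\mathrm{Bin}(n-1,u)<m)\le(\beta')^{-\beta'K}e^{-(n-1)(1-\beta')u}.
\]
A union bound over the columns now yields
\[
\PP(\vect V_1\in A,\ D_1<m)\le p\int_\eta^1\PP(\mathrm{Bin}(n-1,u)<m)\,du=O\big(p\eta\,e^{-KI(\beta')}\big).
\]
This tends to zero because $I(\beta')>1/\kappa$. Validity is again Theorem~\ref{thm:valid}.
\end{proof}

We turn to the lower bounds. The first step shows that, when the marginals are unknown, a rule gains nothing from looking beyond the ranks. This use of Ramsey's theorem follows \citet{moran1985} and \citet{correa2019}. Given $m$, we call column $j$ a \emph{hit} if $U_{n+1,j}<U_{(m),j}$, that is, if the new score exceeds the $m$-th largest calibration score.

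\begin{lemma}[Reduction to Ranks]\label{lem:ramsey}
Let $K\to\infty$ and $\eta\to0$. For each term of the sequence, let a copula with a density on $[0,1]^p$ be given. Suppose that efficiency $\beta$ is attainable over all laws that have this copula and continuous marginals. Let $0<\beta'<\beta$ and $m=\lceil\beta'K\rceil$. Then there are random sets $J\subset\{1,\ldots,p\}$, depending only on the within-column ranks of the calibration scores and on independent randomization, such that
\[
\EE|J|/p\to1\qquad\text{and}\qquad\limsup\PP(J\text{ contains a hit})\le\alpha .
\]
\end{lemma}

\begin{proof}
Fix $n$, $p$ and the rule, and put $\varepsilon=\eta/n$. Let $M\ge1/\varepsilon$ be a large integer. We consider marginals $F_j$ that are uniform on $\bigcup_{k\in\mathcal S_j}[k,k+1)$, where each $\mathcal S_j$ is a set of $M$ positive integers to be chosen. Let $J'$ be the set of columns in which at least $m$ of the integer parts $\lfloor V_{1,j}\rfloor,\ldots,\lfloor V_{n,j}\rfloor$ exceed $T_j$. If $J'$ contains a hit, then the rule misses. If $j\notin J'$, then $\hat\eta_j\le U_{(m),j}+1/M$. By \eqref{eq:order}, $\PP(U_{(m),j}+1/M\ge\beta\eta)\to0$. So $J'$ has both required limit properties, whatever sets $\mathcal S_j$ we choose. It remains to approximate $J'$ by a function of the ranks.

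Average the copula density over the cells of the grid with mesh $1/M$. As $M\to\infty$, the resulting copula converges to the original in total variation. Take $M$ so large that this change moves the law of the $n+1$ rows by at most $\varepsilon$. Also take it so large that, with probability at least $1-\varepsilon$, no column contains two equal integer parts. Neither requirement involves the sets $\mathcal S_j$.

Under the averaged copula, the fractional parts of the scores are i.i.d.\ uniform and independent of the integer parts. Suppose that the integer parts are distinct in each column. The conditional law of $J'$ given all integer parts then has the form $\mu_{A_1,\ldots,A_p}(\cdot\mid\pi)$. Here $A_j$ is the set of $n$ calibration integer parts in column $j$, and $\pi$ is the array of ranks. This kernel is determined by the rule alone, and it is defined for any $n$-element sets $A_j$ of positive integers.

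Such kernels lie in a compact subset of a Euclidean space. Partition them into finitely many classes, so that two kernels in one class are within $\varepsilon$ in total variation for every $\pi$. Split each set of $np$ positive integers into consecutive blocks $A_1,\ldots,A_p$ of size $n$, and color the set by the class of its kernel. By the theorem of \citet{ramsey1930}, there is a set of $pM$ integers all of whose subsets of size $np$ have the same color. Let $\mathcal S_1,\ldots,\mathcal S_p$ be its consecutive blocks of size $M$. All kernels with $A_j\subset\mathcal S_j$ now lie in one class. Pick one kernel $\mu$ from that class, and draw $J$ from $\mu(\cdot\mid\pi)$.

When the integer parts are distinct, they determine the set of hits. So, under the original copula, the pairs $(J,\text{set of hits})$ and $(J',\text{set of hits})$ have laws within $4\varepsilon$ in total variation. Both limit properties therefore pass to $J$.
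\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
Since $\kappa<\infty$, we have $\eta\to0$ and $t\to\infty$. Fix $b(\kappa)<\beta'<\beta$ and $m=\lceil\beta'K\rceil$. If $\kappa>0$, let $y$ be the maximizer in \eqref{eq:Psi} at $\beta'$. If $\kappa=0$, let $y=1$. In both cases
\[
d^2:=\frac\kappa2\int_{\beta'}^\infty(y-\log u)_+^2\,du<2y,
\]
because $\Psi_\kappa(\beta')>0$ when $\kappa>0$. Fix $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:delta}
d^2+\delta<2(1-\delta)(y-\delta).
\end{equation}

\emph{Step 1: the copula.} Put $s=(1-\delta)t$, and let $q$ be the largest integer with $(1-Q(\delta t))^q>1-\alpha$. Then $qQ(\delta t)\to-\log(1-\alpha)$. We use $q$ blocks of $N$ columns each. Row $i$ is generated by
\[
Z_{i,(a,l)}=(1-\sigma^2)^{1/2}\xi_{i,a}+\sigma\zeta_{i,a,l},\qquad a\le q,\quad l\le N,\quad\sigma=\frac{s}{(2\log N)^{1/2}},
\]
where all the $\xi$ and $\zeta$ are independent standard normal variables. The copula has a density. For fixed $n$ and $N\to\infty$, the maximum of $g$ over a row converges in probability to $s+\max_ag(\xi_{i,a})$. This limit is below $t$ with probability greater than $1-\alpha$. So $\eta_\alpha\ge\eta$ for all large $N$.

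\emph{Step 2: hits that the ranks do not reveal.} Keep $n$ fixed, and let $\vect\xi_a=(\xi_{1,a},\ldots,\xi_{n+1,a})$. Call a column of block $a$ \emph{regular} if its $n$ calibration scores are in the same order as $g(\xi_{1,a}),\ldots,g(\xi_{n,a})$. Let $O_a\subset\RR^{n+1}$ be the set of values of $(Z_{i,(a,l)})_{i\le n+1}$ for which the column is regular, has no ties among its calibration scores, and is a hit. This set is open. Let $\pi_a$ be the conditional probability, given all the $\xi$, that a column of block $a$ falls in $O_a$.

Suppose that $\operatorname{dist}(\vect\xi_a,O_a)<s$. Then there are $s'<s$ and a ball in $O_a$ that, for all large $N$, lies within distance $s'$ of $(1-\sigma^2)^{1/2}\vect\xi_a$. On this ball the conditional density of the column is eventually at least $e^{-s'^2/(2\sigma^2)}=N^{-(s'/s)^2}$. Hence $N\pi_a\to\infty$. Also, the probability that a column is regular tends to one as $N\to\infty$. By Markov's inequality and dominated convergence, we can choose $N=N(n)$ so large that $\eta_\alpha\ge\eta$ and
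\begin{equation}\label{eq:chooseN}
\begin{split}
&\PP(\text{some block has more than }N/4\text{ irregular columns})\\
&\qquad+\sum_{a=1}^q\EE\big[\mathbf 1\{\operatorname{dist}(\vect\xi_a,O_a)<s\}(1-\pi_a)^{N/4}\big]\le\frac1n .
\end{split}
\end{equation}
This fixes the copula, without reference to any rule.

Assume that efficiency $\beta$ is attainable, and take $J$ from Lemma~\ref{lem:ramsey}. Condition on all the $\xi$, the calibration ranks, and the randomization. This determines $J$ and the set of regular columns. The columns remain independent, and each regular column of block $a$ is a hit with probability at least $\pi_a$. Call a block \emph{selected} if $J$ contains at least half of its columns. By \eqref{eq:chooseN},
\begin{equation}\label{eq:hit}
\PP(J\text{ contains a hit})\ge\PP\big(\operatorname{dist}(\vect\xi_a,O_a)<s\text{ for some selected }a\big)-\frac1n .
\end{equation}

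\emph{Step 3: the distance to a hit.} Put $x=t-y/t$. Let $\xi_{(i),a}$ be the $i$-th largest of $g(\xi_{1,a}),\ldots,g(\xi_{n,a})$, and put $d_a^2=\sum_{i\ge m}(\xi_{(i),a}-x)_+^2$. Lower to $x$ each of these values that has rank $i\ge m$ and exceeds $x$. Raise $g(\xi_{n+1,a})$ to $x$ if it is smaller. When $g$ is the absolute value, keep all signs. These moves weakly preserve the order of the calibration values, and they leave the new value at least as large as the $m$-th largest. The resulting point is in the closure of $O_a$, so
\begin{equation}\label{eq:dist}
\operatorname{dist}(\vect\xi_a,O_a)^2\le d_a^2+\big(x-g(\xi_{n+1,a})\big)_+^2 .
\end{equation}
Fix $\varepsilon\in(0,1)$. By \eqref{eq:order}, with probability tending to one we have $Q(\xi_{(i),a})\ge(1-\varepsilon)(i/K)\eta$ for all $i\ge m$. By \eqref{eq:tail}, only $O(K)$ terms of $d_a^2$ are then nonzero, and
\[
d_a^2\le\frac K{t^2}\Big\{\int_{\beta'}^\infty\big(y-\log((1-\varepsilon)u)\big)_+^2\,du+o(1)\Big\}.
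\]
Since $K/t^2\to\kappa/2$ and $\varepsilon$ is arbitrary, $\PP(d_a^2\le d^2+\delta)\to1$.

Let $\mathcal B$ be the set of selected blocks with $d_a^2\le d^2+\delta$. At most $2q(1-|J|/p)$ blocks are not selected, so $|\mathcal B|/q\to1$ in probability. If $a\in\mathcal B$ and $g(\xi_{n+1,a})>\delta t-\delta/t$, then \eqref{eq:dist} gives
\[
\operatorname{dist}(\vect\xi_a,O_a)^2\le d^2+\delta+\Big(s-\frac{y-\delta}t\Big)^2=s^2+d^2+\delta-2(1-\delta)(y-\delta)+o(1).
\]
By \eqref{eq:delta}, this is less than $s^2$ for large $n$.

The set $\mathcal B$ is independent of row $n+1$, and $Q(\delta t-\delta/t)/Q(\delta t)\to e^{\delta^2}$. Therefore \eqref{eq:hit} yields
\[
\liminf\PP(J\text{ contains a hit})\ge1-(1-\alpha)^{\exp(\delta^2)}>\alpha .
\]
This contradicts Lemma~\ref{lem:ramsey}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Fix $a(\kappa)<\beta'<\min\{\beta,1\}$ and $m=\lceil\beta'K\rceil$. Then $I(\beta')<1/\kappa$, so there is $c>0$ with $\log(p\eta)\ge K(I(\beta')+c)$ for large $n$. Put $h=\eta/\alpha_0$, $h'=(1+1/K)h$ and $\lambda=\eta/K^2$. For large $n$ we have $\lambda\le h<h'<1$.

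Generate each row $(W_1,\ldots,W_p)$ as follows. With probability $\alpha_0$ the row is \emph{wild}, and its entries are i.i.d.\ uniform on $(0,1)$. Otherwise it is \emph{calm}, and its entries are i.i.d., each uniform on $(h,h')$ with probability $\lambda$ and uniform on $(1,2)$ otherwise. Let $U_j=F(W_j)$, where $F$ is the common marginal distribution function. This defines an exchangeable copula with a density. Since $F(h)=\eta$, only wild rows can have $\min_jU_j\le\eta$. Hence $\eta_{\alpha_0}\ge\eta$.

Assume that efficiency $\beta$ is attainable, and take $J$ from Lemma~\ref{lem:ramsey}. Call a column \emph{clean} if all its calm calibration entries lie in $(1,2)$. A column fails to be clean with probability at most $n\lambda=1/K$. So, with probability tending to one, $J$ contains at least $p/2$ clean columns.

Condition on the types of all $n+1$ rows, the set of clean columns, the calibration ranks, and the randomization. Let $B$ be the number of wild calibration rows. The columns remain independent. In a clean column, the ranks reveal only the ordering within each type, so the order statistics of the wild entries are still those of $B$ uniform variables. Such a column is a hit if $W_{n+1,j}\le h'$ and fewer than $m$ of its wild calibration entries are at most $h'$. Whichever type the new row has, this has conditional probability at least $\lambda\,\PP(\mathrm{Bin}(B,h')=m-1\mid B)$.

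We have $Bh'/K\to1$ in probability and $h'\to0$. By Stirling's formula,
\[
\PP(\mathrm{Bin}(B,h')=m-1\mid B)=\exp\{-K(I(\beta')+o_P(1))\}.
\]
The conditional probability that $J$ contains no hit is therefore, with probability tending to one, at most
\[
\exp\Big\{-\frac{p\eta}{2K^2}\,e^{-K(I(\beta')+o_P(1))}\Big\},
\]
which tends to zero in probability. Thus $\PP(J\text{ contains a hit})\to1$, contradicting Lemma~\ref{lem:ramsey}.
\end{proof}

\end{document}
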